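# Jacobian inversions versus Jacobian–vector products in feedback linearization for general nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**: Feedback linearization of a non-affine plant leads to an implicit control equation. It can be solved with the inverse of the Jacobian, or in an inverse-free way with its transpose. We quantify what the inverse is worth. Let the Jacobian be globally Lipschitz and of full row rank, with singular values in a fixed interval of ratio $\kappa$, and let $\Lambda$ bound the normalized initial residual. With at most $I$ Jacobian inversions, the region of quadratic Newton convergence is reached after $O(\Lambda+\sqrt\Lambda\min\{\kappa,\Lambda/I\})$ evaluations of residuals and Jacobian–vector products. For $\kappa\ge\sqrt\Lambda$ and every $I\ge0$, this order is optimal among deterministic methods on high-dimensional plants with redundant inputs. For square plants, under the same restrictions otherwise, the inverse-free order $\kappa\sqrt\Lambda$ is optimal up to a power of $\log\Lambda$. Corresponding bounds follow for inverse-free tracking at a limited evaluation rate.

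## 1 Introduction

Feedback linearization chooses the control so that the highest output derivatives take prescribed values. For a non-affine plant, this choice is an implicit equation. The equation can be solved by the dynamics of the controller, as in time-scale separation designs [2] and inverse kinematics [3]. Zhang, Liao, Chen and He [1] derive two such controllers from a Lyapunov function of the residual. One inverts the Jacobian continually and is designed for tracking. The other uses only the transposed Jacobian and is proposed for set-point control. A digital implementation may lie anywhere between the two. This raises the question of how many inversions are needed, and what is paid for doing with fewer.

Upper bounds are known at both ends. The damped Newton method needs $O(\Lambda)$ steps, each with a new inversion [4], and related guarantees hold for the modified Gauss–Newton method [5]. The accelerated Levenberg–Marquardt method of [6] needs no inversion. Under our assumptions it uses about $\Lambda+\kappa\sqrt\Lambda$ products, up to logarithms. Reusing an old Jacobian as a preconditioner is common practice [7], and trading Hessians for gradients has been studied in minimization [8][9]. For lower bounds, the closest work is that of Yudin and Gasnikov [10]. It counts linearizations, including those of the global phase, for methods obeying a linear span condition. Acceleration is also known to fail for general Polyak–Łojasiewicz functions [11]. To our knowledge, no matching bounds were known for inversions and products together.

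We obtain the order

$$\Lambda+\sqrt\Lambda\,\kappa_I,\qquad \kappa_0=\kappa,\qquad \kappa_I=\min\{\kappa,\Lambda/I\}\quad(I\ge1). \tag{1}$$

Under the global Assumptions 1 and 2 below, Section 2 attains it in every dimension. Section 3 proves the lower bounds, which are the main contribution. They concern arbitrary deterministic methods with query access to the model, large dimension, and $\kappa\ge\sqrt\Lambda$. With redundant inputs they match Eq. (1) for every $I$. For square plants they match it for $I=0$, up to logarithms. Section 4 treats tracking.

## 2 Solving the control equation for general systems

### 2.1 Controller design

Consider the system $\dot x=f(x,u)$, $y=g(x)$, with $u\in\mathbb R^n$, $y\in\mathbb R^m$ and $n\ge m$. As in [1], differentiate each output until the control appears, and collect these derivatives in $v(x,u)$. If $z$ is their prescribed value, the control equation at a given instant is

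$$h(u):=v(x,u)-z=0. \tag{2}$$

Write $J=\partial h/\partial u$. Norms are Euclidean or induced, and $c,C$ denote positive absolute constants.

**Assumption 1**: For some $\mu>0$ and all $u,b$, we have $\mu|b|\le|J(u)^Tb|\le\kappa\mu|b|$.

**Assumption 2**: $J$ is globally $L$-Lipschitz, and the initial control satisfies $|h(u_0)|\le\Lambda\mu^2/L$.

Replacing $h$ by $(L/\mu^2)h(u_0+\mu u/L)$ gives $\mu=L=1$ and $u_0=0$. Denote this normalized class by $\mathcal H(\kappa,\Lambda)$. Since $L$ may be increased, a nonzero initial residual can be normalized to exactly $\Lambda$. The goal is $|h(u)|\le1$. From there a Newton step takes a residual $r$ to at most $r^2/2$.

The model is accessed through two kinds of queries.

- A *light query* submits $(u,a,b)$ and receives $h(u)$, $J(u)a$ and $J(u)^Tb$.
- A *full query* submits $u$ and receives $h(u)$ and the whole matrix $J(u)$.

An *$(N,I)$-method* is a deterministic rule that makes at most $N$ queries, at most $I$ of them full, and then returns a control. Query points are unrestricted, and memory and all other computations are free. The method is *inverse-free* if $I=0$.

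Our controller repeats the following step while $r=|h(u)|>1$. Form the Levenberg–Marquardt model

$$Q(d)=|h+Jd|^2+2r|d|^2,\qquad A=J^TJ+2r\,\mathrm{Id}, \tag{3}$$

with damping proportional to the residual, as in [5][6]. Use conjugate gradients with a preconditioner $\Pi$ to find $d$ such that

$$Q(0)-Q(d)\ge\tfrac12\big(Q(0)-\min Q\big), \tag{4}$$

and replace $u$ by $u+d$.

If $\kappa_I=\kappa$, take $\Pi=\mathrm{Id}$. Otherwise take

$$\Pi=J(\bar u)^TJ(\bar u)+R^2\,\mathrm{Id},\qquad R=\max\{3\Lambda/I,\sqrt\Lambda\}. \tag{5}$$

Here $\bar u$ is initially $0$, and is reset to the current control whenever $|u-\bar u|>R$. Each value of $\bar u$ costs one full query and one matrix inversion.

### 2.2 Performance analysis

**Lemma 1** [14]: Let $A$ and $\Pi$ be symmetric positive definite, and let the eigenvalues of $\Pi^{-1}A$ have ratio at most $K$. Started at $d=0$, $k$ preconditioned conjugate gradient steps use $k$ products with $A$ and give

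$$Q(d)-\min Q\le4\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{2k}\big(Q(0)-\min Q\big).$$

Thus $\lceil\sqrt K\rceil$ steps ensure Eq. (4). Each costs two light queries.

**Theorem 1**: For all $n\ge m$, $\kappa\ge1$, $\Lambda\ge1$ and integers $I\ge0$, the controller reaches $|h|\le1$ on $\mathcal H(\kappa,\Lambda)$ with at most $I$ full queries and at most $C(\Lambda+\sqrt\Lambda\,\kappa_I)$ queries in total.

**Proof**: Since $JJ^T\succeq\mathrm{Id}$ and $r>1$,

$$Q(0)-\min Q=h^TJJ^T(JJ^T+2r\,\mathrm{Id})^{-1}h\ge\frac{r^2}{1+2r}\ge\frac r3 .$$

Hence $Q(d)\le r^2-r/6$, and

$$|h(u+d)|\le|h+Jd|+\frac{|d|^2}2\le\frac{|h+Jd|^2+r^2}{2r}+\frac{|d|^2}2\le r-\frac1{12}-\frac{|d|^2}2 . \tag{6}$$

The decrease is at least $1/12$ and at least $|d|/3$. There are therefore at most $12\Lambda$ steps, of total length at most $3\Lambda$, and

$$\sum_{\rm steps}r^{-1/2}\le12\int_0^\Lambda r^{-1/2}\,dr=24\sqrt\Lambda. \tag{7}$$

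For $\Pi=\mathrm{Id}$ we may take $K=1+\kappa^2/(2r)$, and Eq. (7) gives the claim.

For the choice (5), we have $\|J-J(\bar u)\|\le R$ and $r\le R^2$. Consequently

$$A\preceq4\Pi,\qquad \Pi\preceq2J^TJ+3R^2\,\mathrm{Id}\preceq(2R^2/r)A .$$

We may take $K=8R^2/r$, and Eq. (7) bounds the cost by $C(\Lambda+R\sqrt\Lambda)$. Each reset follows a path longer than $R\ge3\Lambda/I$. There are fewer than $I$ resets, hence at most $I$ full queries. □

### 2.3 Further discussion

With $\Pi=\mathrm{Id}$, the first conjugate gradient iterate is a multiple of $-J^Th$, the direction used by the inverse-free controller of [1]. For $\kappa\ge\Lambda$, Theorem 1 gives the following orders.

| Inversions | Queries |
|---|---|
| $0$ | $\kappa\sqrt\Lambda$ |
| $1\le I\le\sqrt\Lambda$ | $\Lambda^{3/2}/I$ |
| $I\ge\sqrt\Lambda$ | $\Lambda$ |

The first row is essentially the bound of [6]. A single inversion removes $\kappa$ altogether. About $\sqrt\Lambda$ inversions already give the query count of the damped Newton method.

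A Jacobian can also be assembled from $m$ light queries. Taking $I=\lceil\Lambda^{3/4}/\sqrt m\rceil$ then gives $O(m+\Lambda+\sqrt m\,\Lambda^{3/4})$ light queries, compared with $O(m\Lambda)$ for the damped Newton method.

## 3 Worst-case plant design

### 3.1 Mathematical model

Any equation $h=0$ is the control equation of the plant $\dot y=h(u)-h(0)$ with demand $z=-h(0)$. It therefore suffices to construct equations. We use the resisting oracle of [12] and the zero-chain technique of [13], adapted to two kinds of queries.

Let $X_k\subset\mathbb R^Z$ be the span of the first $k$ coordinate vectors, with $X_k=\mathbb R^Z$ for $k\ge Z$. Call a $C^1$ map $G:\mathbb R^Z\to\mathbb R^Z$ a *chain* if, for all $k\ge1$,

$$\zeta,a\in X_k\quad\Longrightarrow\quad G(\zeta),\ G'(\zeta)a,\ G'(\zeta)^Ta\in X_{k+2}. \tag{8}$$

A chain has *width* $w\ge2$ if, for $\zeta\in X_k$, all rows and columns of $G'(\zeta)$ of index above $k+w$ vanish. Every chain has width $Z$.

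For an $m\times Z$ matrix $V$ with orthonormal columns and first column $e_1$, put $G_V(u)=VG(V^Tu)$.

**Lemma 2**: Let $G$ be a chain of width $w$, let $m\ge3Z$, and suppose $2N+wI<Z-1$. For every $(N,I)$-method querying $G_V$, there is a $V$ for which the returned point $u$ satisfies $(V^Tu)_Z=0$.

**Proof**: Choose the columns while the method runs, each orthogonal to all vectors submitted before it is chosen. Suppose $k$ columns are fixed when a query $(u,a,b)$ arrives. Then $V^Tu$, $V^Ta$ and $V^Tb$ will lie in $X_k$. Fix two more columns for a light query, and $w$ more for a full query. By Eq. (8) and the width condition, the answer depends only on the columns now fixed.

At the end at most $1+2N+wI<Z$ columns are fixed. Choose the others orthogonal to the returned point as well. There is enough room because $Z+3N+1\le3Z$. □

Write $G=(\phi,W)$, where $\phi$ is the first component.

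**Lemma 3**: Let $G$ be a chain of width $w$ with $G(0)=0$. Suppose that, for some $T,\Gamma\ge1$ and a constant $C_*$:

(a) $\|G'\|\le C_*\Gamma$, and $G'$ is $C_*$-Lipschitz;

(b) at every point there is a vector $\omega$ with $|\omega|\le2$, $W'\omega=0$ and $\phi'\omega\ge1/2$;

(c) $\phi\le C_*T+|W|$ whenever the last coordinate is zero.

Then there is $c_0\in(0,1]$, depending only on $C_*$, with the following property. If $T\le c_0\Lambda$, $\Gamma\le c_0\kappa$, $m\ge3Z$ and $n=2m-1$, every $(N,I)$-method that achieves $|h|\le\Lambda/2$ throughout $\mathcal H(\kappa,\Lambda)$ satisfies

$$2N+wI\ge Z-1. \tag{9}$$

**Proof**: For $(u,\eta)\in\mathbb R^m\times\mathbb R^{m-1}$ and $r=4(1+C_*T)$, define

$$h(u,\eta)=G_V(u)+\big(1-\sqrt{1+|\eta|^2}-r,\ \eta\big). \tag{10}$$

Take a vector $b=(b_1,b')$. Pairing $J^Tb$ with $(V\omega,0)$ gives $|b_1|\le4|J^Tb|$. The $\eta$-part of $J^Tb$ is $b'-b_1\eta/\sqrt{1+|\eta|^2}$, so $|b'|\le5|J^Tb|$. Thus the singular values of $J$ lie between $1/7$ and $C_*\Gamma+2$.

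The Lipschitz constant of $J$ is bounded in terms of $C_*$, and $h(0)=-re_1$. For small $c_0$, normalization puts $h$ in $\mathcal H(\kappa,\Lambda)$ with initial residual $\Lambda$.

A query to $h$ is simulated by one query of the same kind to $G_V$. If Eq. (9) fails, Lemma 2 and (c) apply at the returned point. There

$$\sqrt2\,|h|\ge(r-\phi+|\eta|-1)+(|W|-|\eta|)\ge3r/4 .$$

Hence $|h|>r/2$, and the residual has not been halved. □

### 3.2 Baseline plant

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$P(t)=\int_{-\infty}^t\Psi,\qquad\Phi(t)=P(t+2)-P(t-1),\qquad\gamma(t)=P(t)-P(-t).$$

Then $t-1\le P(t)\le\max(t,0)$ and $0\le\Phi\le3$. Both $\Phi$ and $\gamma$ are nondecreasing, and $\Phi'=1$ on $[-1,1]$. Also $\gamma'(0)=0$ and

$$\Phi'+\gamma'\ge1. \tag{11}$$

A *block* of length $\ell\ge1$ has ordered coordinates $\xi=(p,\xi_1,\dots,\xi_{\ell-1},q)$. Let $B\xi$ consist of the $\ell$ consecutive differences of

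$$p/\sqrt\ell,\ \xi_1,\ \dots,\ \xi_{\ell-1},\ q/\sqrt\ell .$$

Each difference is stored at the position of its later coordinate, so the position of $p$ is unused. We have $\|B\|\le2$. The kernel is spanned by $\omega=(1,\ell^{-1/2},\dots,\ell^{-1/2},1)$, of norm at most $\sqrt3$. The Cauchy–Schwarz inequality gives

$$|p-q|\le\ell|B\xi|,\qquad|\xi-p\,\omega|\le2\ell|B\xi|. \tag{12}$$

For $\ell=0$, a block is a single coordinate $p=q$, with $B=0$ and $\omega=1$.

Now let $\xi$ be a string of $T$ blocks, with ends $p_j,q_j$ and kernel vectors $\omega_j$. Let $B$ act blockwise, and append a last coordinate $t$. With $p_{T+1}=t$, $q_0=1$ and $p^-=(\max(-p_j,0))_{j\le T}$, define

$$\psi(\xi,t)=\sum_{j=1}^{T+1}\Psi(q_{j-1})\Phi(p_j)+\sum_{j=1}^TP\big(p_j-P(q_j-1)\big)+1-\sqrt{1+|p^-|^2}. \tag{13}$$

The first sum is modelled on [13]. It exposes the entrance of a block only after the exit of the previous block has moved. The other terms prevent the gradient from degenerating on the affine spaces $B\xi=\text{const}$.

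**Lemma 4**: The function $\psi$ has the following properties.

(i) $|\nabla\psi|\le C\sqrt T$, and $\nabla\psi$ is $C$-Lipschitz.

(ii) $-|\xi|\le\psi\le CT+\sqrt T\min\{\ell|B\xi|,\,2|\xi|\}$.

(iii) If $q_T<1$, some $\omega\in\ker B$ with $|\omega|\le2$ has $\partial_\xi\psi\cdot\omega\ge1/2$. If $q_T\ge1$, then $\partial_t\psi=\Phi'(t)$.

(iv) If $(\xi,t)\in X_k$ with $k\ge0$, then $\nabla\psi\in X_{k+1}$.

**Proof**: Every summand has bounded first and second derivatives and involves at most two coordinates. Every coordinate occurs in at most three summands. The last term has gradient $p^-/\sqrt{1+|p^-|^2}$, which is bounded and Lipschitz. This proves (i).

Both sums are nonnegative, and $P(p-P(q-1))\le|p-q|+2$. With Eq. (12), this proves (ii).

Every term of $\psi$ is nondecreasing along every $\omega_i$. If $q_T<1$, let $j$ be the first index with $q_j<1$.

- If $|p_j|\le1$, the first sum has derivative at least $1$ along $\omega_j$.
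- If $p_j>1$, the second sum has derivative $1$ along $\omega_j$.
- If $p_j<-1$, the last term has derivative $|p^-|/\sqrt{1+|p^-|^2}>1/2$ along $\sum_ip_i^-\omega_i/|p^-|$.

The statement for $q_T\ge1$ is immediate, so (iii) holds.

Finally, $\Psi(0)=\Psi'(0)=P'(0)=0$. A zero $q_j$ therefore contributes no partial derivative. For $j>1$, neither does $p_j$ when $q_{j-1}$ and all later coordinates vanish. This proves (iv). □

The baseline plant is given by

$$\phi=\psi(\xi,t)+\gamma(t)-\Phi(0),\qquad W=\ell\sqrt T\,B\xi, \tag{14}$$

with the remaining unused positions filled by zeros. It is a chain by (iv), since $B$ is bidiagonal, and $Z=T(\ell+1)+1$. Lemma 4 and Eq. (11) give (a)–(c) with $\Gamma=(\ell+1)\sqrt T$. For $\ell=0$ it has width $2$.

### 3.3 Inversion issue

One full query reveals the whole matrix $B$ in Eq. (14). We therefore split the chain into stages, each absent from the Jacobian until it is approached.

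Take integers $D\ge M\ge1$, and put $T=MD$ and $\ell=\lfloor D/\sqrt T\rfloor\ge1$. Order the coordinates as $(\tau_1,\xi^1,\dots,\tau_M,\xi^M,\tau_{M+1})$, where each $\xi^i$ is a string of $D$ blocks. Define

$$\rho_i=P(\tau_i/D)+|\xi^i|/D,\qquad\tilde\rho_i=P(\tau_i/D)+\sqrt{1+|\xi^i|^2/D^2},$$

so that $\rho_i\le\tilde\rho_i\le\rho_i+1$. With $C_0=1+3\max\Psi'$, set

$$W^i=D\,\Psi(\rho_i)\,B\xi^i, \tag{15}$$

$$\begin{aligned}\phi={}&\Phi(\tau_1)-\Phi(0)+\gamma(\tau_{M+1})\\&+\sum_{i=1}^M\Big[\Psi(\tilde\rho_i-2)\,\psi(\xi^i,\tau_{i+1})+C_0\big(\gamma(\tau_i)-P(\tau_i-3D)\big)\Big].\end{aligned} \tag{16}$$

Thus the linear part of a stage is fully switched on before its copy of $\psi$ appears.

**Lemma 5**: The map (15)–(16) is a chain of width $w=D(\ell+1)+1$, with $Z=Mw+1$ and $G(0)=0$. It satisfies (a)–(c) with $\Gamma=D$ and an absolute constant $C_*$.

**Proof**: *Chain and width.* Let the point lie in $X_k$. If $\tau_i$ has position above $k$, then $\tau_i=0$ and $\xi^i=0$. In that case $W^i$ and the $i$-th bracket in Eq. (16) vanish together with their first derivatives.

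In the other stages, differentiating a switch produces only multiples of $\xi^i$ and of the $\tau_i$-direction, which lie in $X_k$. Lemma 4(iv) and the bidiagonal form of $B$ give Eq. (8). A stage has $w$ coordinates, which gives the width.

*Property (a).* Consider the map $(\tau,\xi)\mapsto\Psi(P(\tau)+|\xi|)\xi$. It is $C^1$, also at $\xi=0$, and equals $\xi$ for $|\xi|\ge1$. Its first and second derivatives are bounded off $\xi=0$, because the factor $\xi$ cancels the growth $1/|\xi|$ of the Hessian of the norm. After scaling, $W^i$ has a $C$-Lipschitz derivative of norm at most $CD$.

The first and second derivatives of $\Psi(\tilde\rho_i-2)$ are $O(1/D)$ and $O(1/D^2)$. They are supported in $|\xi^i|\le3D$, where $|\psi|\le CD^{3/2}$. Hence each bracket in Eq. (16) has a $C$-Lipschitz gradient of norm at most $C\sqrt D$. A coordinate occurs in at most two brackets and $\sqrt T\le D$, so (a) follows.

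*Property (b).* Call stage $i$ complete if $\tau_i>3D$ and its last $q$ is at least $1$. Let $i$ be the first incomplete stage, with $i=M+1$ if there is none. The terms preceding stage $i$ contribute exactly $\Phi'(\tau_i)$ to $\partial\phi/\partial\tau_i$.

If $i=M+1$, take the $\tau_i$-direction and use Eq. (11). If $i\le M$ and $\tau_i>3D$, both switches of stage $i$ equal $1$ nearby, and Lemma 4(iii) applies.

Suppose $i\le M$ and $\tau_i\le3D$. Where $\Psi'(\tilde\rho_i-2)\ne0$ we have $\psi\ge-3D$. Since $\Psi(\tau_i/D)\le\gamma'(\tau_i)$,

$$\frac{\partial\phi}{\partial\tau_i}\ge\Phi'(\tau_i)+C_0\gamma'(\tau_i)-3(\max\Psi')\Psi(\tau_i/D)\ge1 .$$

If $\rho_i\ge1$ or $\xi^i=0$, the $\tau_i$-direction lies in $\ker W'$, and we are done.

Otherwise $\tilde\rho_i<2$, so $\phi$ is locally independent of $\xi^i$. Take the direction $d\tau_i=1$, $d\xi^i=-\theta\,\xi^i/|\xi^i|$. Along it,

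$$d\big(\Psi(\rho_i)\xi^i\big)=\left[\frac{\Psi'(\rho_i)}D\big(\Psi(\tau_i/D)-\theta\big)-\frac{\theta\,\Psi(\rho_i)}{|\xi^i|}\right]\xi^i .$$

The bracket is nonnegative at $\theta=0$ and nonpositive at $\theta=1$. A zero in $[0,1]$ gives the required vector.

*Property (c).* Each term $\gamma(\tau_i)-P(\tau_i-3D)$ is at most $3D$. Whenever $\Psi(\tilde\rho_i-2)>0$, we have $W^i=DB\xi^i$. For $\tau_{M+1}=0$, Lemma 4(ii) therefore gives

$$\phi\le CT+\frac{\ell\sqrt D}D\sum_i|W^i|\le CT+\frac{\ell\sqrt T}D|W|\le CT+|W| .\qquad□$$

**Theorem 2**: Let $\Lambda\ge C$, $\kappa\ge\sqrt\Lambda$, $I\ge0$, $m\ge C(\Lambda+\sqrt\Lambda\,\kappa_I)$ and $n=2m-1$. Every deterministic $(N,I)$-method that achieves $|h|\le\Lambda/2$ throughout $\mathcal H(\kappa,\Lambda)$ has

$$N\ge c\,(\Lambda+\sqrt\Lambda\,\kappa_I). \tag{17}$$

**Proof**: Fix $c_0$ from Lemma 3 for both constructions.

First take the baseline plant with $T=\lfloor c_0^2\Lambda\rfloor$ and $\ell=0$. The number of full queries is at most $N$, so Eq. (9) gives $4N\ge T$. Thus $N\ge c\Lambda$ for every $I$. This part is a bound of the type considered in [10].

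If $I=0$, keep this $T$ and take $\ell+1=\lfloor c_0\kappa/\sqrt T\rfloor\ge1$. Eq. (9) gives $2N\ge T(\ell+1)\ge c\kappa\sqrt\Lambda$.

Let $I\ge1$. By the first bound, we may assume $\kappa_I\ge C_1\sqrt\Lambda$ for a large absolute constant $C_1$. Choose

$$D=\lfloor c_0\kappa_I/2\rfloor,\qquad M=\lfloor c_0\Lambda/D\rfloor .$$

Then $M\ge2I$ and $c_0\Lambda/2\le T\le c_0\Lambda$. For large $C_1$ we also have $D\ge\sqrt T$, that is, $D\ge M$. Lemmas 3 and 5 give

$$2N\ge(M-I)w\ge\tfrac12T(\ell+1)\ge\tfrac12D\sqrt T\ge c\,\kappa_I\sqrt\Lambda .$$

In each case $Z\le C(\Lambda+\sqrt\Lambda\,\kappa_I)$, so the stated dimension suffices. □

### 3.4 Square system issue

The plants in [1] have as many inputs as outputs. A lower bound for them needs a Jacobian that is well controlled in every input direction. We obtain one by joining the blocks through a binary tree of invertible maps.

**Lemma 6**: For $S\ge2$ and $H\ge1$ there is a smooth diffeomorphism $\mathcal G_H:(a,b,s)\mapsto(\pi,\alpha,\beta)$ of $\mathbb R^3$ with the following properties.

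(i) The first derivatives of $\mathcal G_H$ and its inverse are bounded by $C$. The second derivatives of $\mathcal G_H$ are bounded by $CS^2/H$.

(ii) The partial derivatives $\pi_a,\pi_b$ of $\mathcal G_H$, and $a_\pi,b_\pi$ of its inverse, have modulus at most $1+4/S$. Moreover, $a_\pi b_\pi=0$.

(iii) $|\pi-b|\le(1+5/S)H$.

(iv) At points with $|a|<H$ and $b=s=0$, the map agrees to first order with $(\pi,\alpha,\beta)=(a,s,b)$.

**Proof**: Put $\Delta=H/S$ and $\epsilon=\Delta/(S\max\Psi')$. For $\theta>0$, define

$$\chi(t)=1-\Psi\Big(\frac{|t|-\theta}\Delta\Big),\quad\lambda(t)=\operatorname{sgn}(t)\,\Delta\,P\Big(\frac{|t|-\theta}\Delta-1\Big),\quad\sigma(b)=\epsilon\tanh\frac b\epsilon,$$

$$\mathcal F_\theta(t,b)=\big(t-\lambda(t)+b-\chi(t)\sigma(b),\ \ b-\lambda(t)\big).$$

We have $\chi\lambda=0$ and $|\chi'\sigma|\le1/S$. If the second output is $b_*$, the first equals $t+b_*-\chi(t)\sigma(b_*)$. This has positive derivative in $t$ and is onto, so $\mathcal F_\theta$ is a diffeomorphism. Its Jacobian is

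$$\begin{pmatrix}1-\lambda'-\chi'\sigma&1-\chi\sigma'\\-\lambda'&1\end{pmatrix},\qquad\det=1-\chi'\sigma. \tag{18}$$

Define $\mathcal G_H$ by

$$(t,\alpha)=\mathcal F_H^{-1}(a,s),\qquad(\pi,\beta)=\mathcal F_{H+2\Delta}(t,b).$$

The second derivatives of $\mathcal F_\theta$ are at most $C/\epsilon$, so Eq. (18) gives (i). It also bounds the four derivatives in (ii) by $(1+1/S)/(1-1/S)\le1+4/S$.

The derivative $a_\pi$ vanishes for $|t|\ge H+2\Delta$, and $b_\pi$ vanishes for $|t|\le H+3\Delta$. This completes (ii). Property (iii) follows from $|t-\lambda(t)|\le\theta+2\Delta$ and $|\sigma|\le\Delta$. Property (iv) follows from $\sigma(0)=0$ and $\sigma'(0)=1$. □

**Theorem 3**: Let $\Lambda\ge C$, $\kappa\ge\sqrt\Lambda$ and $n=m\ge C\kappa\sqrt\Lambda$. Every deterministic inverse-free method that achieves $|h|\le\Lambda/2$ throughout $\mathcal H(\kappa,\Lambda)$ has

$$N\ge c\,\kappa\sqrt\Lambda/\log^7\Lambda. \tag{19}$$

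**Proof**: *Construction.* Take $T=2^S$ blocks of length $\ell\ge1$. Insert a coordinate $s_j$ between blocks $j$ and $j+1$, so that $Z=T(\ell+2)-1$. Regard the blocks as the leaves of a complete binary tree. Let node $j$ be the internal node that separates leaves $j$ and $j+1$.

Each subtree has an offset $o=\sum(p_i-q_i)$, summed over its leaves, and a value $\pi$. The value of leaf $i$ is $p_i$. Put $H_k=(2+5/S)^k$. Suppose node $j$ has height $k$, its left and right subtrees have values $a,b$, and the left one has offset $o_L$. Its outputs are

$$(\pi,\alpha_j,\beta_j)=\mathcal G_{H_{k-1}}(a-o_L,\,b,\,s_j)+(o_L,0,0). \tag{20}$$

Define $F:\mathbb R^Z\to\mathbb R^Z$ by storing the root value at the position of $p_1$, $\alpha_j$ at that of $s_j$, and $\beta_j$ at that of $p_{j+1}$. The other positions hold $W=\ell\sqrt T\,B\xi$. Then $F$ is smooth and $F(0)=0$.

*Residual.* Lemma 6(iii) and induction show that, for a subtree of height $k$,

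$$|\pi-o|<H_k\quad\text{if its last }q\text{ is zero}. \tag{21}$$

Since $H_S\le13T$, Eq. (12) gives $F_1\le13T+|W|$ when the last coordinate vanishes. With $r=52T$, it follows there that

$$\sqrt2\,|F-re_1|\ge r-F_1+|W|\ge3r/4. \tag{22}$$

*Chain property.* Fix a point of $X_k$. Call node $j$ idle if $q_j$ has position above $k$. By Eq. (21), Lemma 6(iv) and induction on height, an idle node has $b=0$ and $db=dp_{j+1}$, and therefore

$$\alpha_j=\beta_j=0,\qquad d\pi=da,\qquad d\alpha_j=ds_j,\qquad d\beta_j=dp_{j+1}.$$

At a node that is not idle, $s_j$ and $p_{j+1}$ have positions at most $k+2$, and $o_L$ involves only positions up to $k$.

Consider any subtree whose first coordinate has position at most $k+2$. By induction, the differential of its value involves only positions up to $k+2$. The same then holds for the outputs of all nodes that are not idle.

Thus $G=F-\mathrm{id}$ takes its value in $X_{k+2}$. Its Jacobian is a bidiagonal matrix plus a matrix supported in the first $k+2$ rows and columns. Hence $G$ is a chain.

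*Derivative bounds.* By Lemma 6(ii), products of gains along a branch are at most $(1+4/S)^S\le C$. Consider a subtree $\mathcal T$ of height $k$, and write $d\zeta_{\mathcal T}$ for the variation of its coordinates. Unrolling Eq. (20) gives

$$|d\pi|+|do|\le CS\sum_{\mathcal T}\big(|dp_i|+|dq_i|+|ds_i|\big)\le CS\,2^{k/2}|d\zeta_{\mathcal T}| . \tag{23}$$

The factor $S$ accounts for a leaf occurring in up to $S$ offsets. Subtrees of equal height are disjoint, so $\|F'\|\le CS\ell\sqrt T$.

By Lemma 6(i) and Eq. (23), the second-order term created at the root of $\mathcal T$ is at most $CS^4|d\zeta_{\mathcal T}|^2$. It reaches at most $2S+1$ components of $F$, each with bounded gain. Summing over the $S$ heights gives $\|F''\|\le CS^6$.

*Inverse bound.* Suppose $|dF|\le1$. Eq. (12) gives $\sum_i|dp_i-dq_i|\le1$. Inverting Eq. (20),

$$(da,db,ds_j)=(a_\pi,b_\pi,s_\pi)\,d\pi+O\big(|d\alpha_j|+|d\beta_j|+|do_L|\big).$$

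At each height, the remainder terms have total Euclidean norm at most $C$.

Because $a_\pi b_\pi=0$, a variation of a subtree's value passes down only one branch. It reaches at most $S+1$ of the coordinates $p_i,s_i$, with bounded gain. Each height therefore contributes at most $C\sqrt S$ to $|(dp,ds)|$, and so does the root value. With Eq. (12), this gives $|d\zeta|\le CS^{3/2}$. Thus $\|(F')^{-1}\|\le CS^{3/2}$.

*Parameters.* Set $h(u)=u+G_V(u)-re_1$. Its Jacobian is orthogonally similar to $F'\oplus\mathrm{Id}$, and $|h(u)|\ge|F(V^Tu)-re_1|$. After normalization it lies in $\mathcal H(\kappa,\Lambda)$, provided that

$$CS^9T\le\Lambda,\qquad CS^{5/2}\ell\sqrt T\le\kappa .$$

Choose the largest $S$ satisfying the first inequality with a sufficiently large constant, and then the largest $\ell$ satisfying the second. We have $\ell\ge1$ because $\kappa\ge\sqrt\Lambda$. Lemma 2 and Eq. (22) force

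$$2N\ge Z-1\ge T\ell\ge c\,\kappa\sqrt\Lambda/S^7 .$$

Finally, $S\le\log_2\Lambda$. □

## 4 Tracking Results

During tracking the control equation moves. Write $h_t(u)=v(x(t),u)-z(t)$. With the linear design of [1], the tracking error obeys a stable linear system driven by $h_t(u(t))$. It is therefore ultimately bounded by a multiple of

$$E=\sup_{t\ge0}|h_t(u(t))| .$$

**Assumption 3**: Each $h_t$ satisfies Assumption 1 with $\mu=1$ and has a $1$-Lipschitz Jacobian. Moreover $h_0(0)=0$, and $|h_t(u)-h_{t'}(u)|\le|t-t'|$ for all $u,t,t'$ along the motion.

An inverse-free controller of *rate* $\nu$ makes at most $\nu t$ light queries by time $t$, to present or past equations. Its control is a deterministic function of time and of the answers. Any information about $h_t$ gained from the plant's response is counted among these queries.

**Theorem 4**: Let Assumption 3 hold and let $C\le\nu\le c\kappa$. Some inverse-free controller of rate $\nu$ guarantees $E\le C(\kappa/\nu)^2$.

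Conversely, for sufficiently large $m$ and every such controller, there are a plant with $n=2m-1$ and a demand for which $E\ge c(\kappa/\nu)^2$. For $n=m$, the lower bound holds after division by $\log^{14}(\kappa/\nu)$.

**Proof**: Divide time into frames of length $\Theta\ge1$. During each frame, apply the last computed control. Meanwhile, solve the equation frozen at the start of the frame to residual $1$. The initial residual of this computation is at most $1+\Theta$.

By Theorem 1 the computation takes at most $C(\Theta+\kappa\sqrt\Theta)$ queries. This is at most $\nu\Theta$ when $\nu$ exceeds a constant and $\Theta$ is a suitable multiple of $(\kappa/\nu)^2$. The applied control then has residual at most $1+2\Theta$.

For the lower bound, take a normalized equation $h$ from the proof of Theorem 2 with $I=0$. It has $h(0)=-\Lambda e_1$. Use the plant $\dot y=h(u)-h(0)$ and the demand $z(t)=\min(t,\Lambda)e_1$. Assumption 3 holds, and a query to any $h_t$ is equivalent to a query to $h=h_\Lambda$.

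By time $\Lambda$ at most $\nu\Lambda$ queries have been made. If $\Lambda$ is a small multiple of $(\kappa/\nu)^2$, this is less than Eq. (17) requires. Hence $E>\Lambda/2$ for some plant in the family.

For square plants, use Theorem 3 with $\Lambda=c(\kappa/\nu)^2/\log^{14}(\kappa/\nu)$. □

For comparison, sample the inverse-free law of [1] with a scalar gain, $u^+=u-kJ^Th$, at rate $\nu$. On the plant $v(u)=\operatorname{diag}(1,\kappa)u$, stability requires $k<2/\kappa^2$. A unit ramp in the first channel then leaves the steady residual $1/(k\nu)>\kappa^2/(2\nu)$ before each update. In the range of Theorem 4, this exceeds the achievable order by a factor of order $\nu$.

## 5 Conclusion

For implicit control equations with a globally Lipschitz, uniformly full-rank Jacobian, $I$ inversions and $O(\Lambda+\sqrt\Lambda\min\{\kappa,\Lambda/I\})$ queries suffice to reach the region of quadratic convergence. For deterministic methods on high-dimensional plants with redundant inputs and $\kappa\ge\sqrt\Lambda$, this trade-off is exact up to constants. In that setting, when $\kappa$ is much larger than $\sqrt\Lambda$, order $\sqrt\Lambda$ inversions are necessary and sufficient to match the damped Newton method.

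For square plants we proved the inverse-free case up to logarithms. Matching lower bounds for square plants with $I\ge1$, for randomized methods, and for $\kappa<\sqrt\Lambda$ are not proved here.

## References

[1] S. Zhang, F. Liao, Y. Chen, K. He. Aircraft trajectory control with feedback linearization for general nonlinear system. arXiv preprint, December 2017.

[2] N. Hovakimyan, E. Lavretsky, A. Sasane. Dynamic inversion for nonaffine-in-control systems via time-scale separation. Part I. *J. Dyn. Control Syst.* 13, 2007.

[3] W. A. Wolovich, H. Elliott. A computational technique for inverse kinematics. *IEEE Conference on Decision and Control*, 1984.

[4] B. Polyak, A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

[5] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.* 22, 2007.

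[6] N. Marumo, T. Okuno, A. Takeda. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016.

[7] D. A. Knoll, D. E. Keyes. Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *J. Comput. Phys.* 193, 2004.

[8] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[9] D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. 2025.

[10] N. Yudin, A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.

[11] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

[12] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

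[13] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.* 184, 2020, and 185, 2021.

[14] Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed., Chapters 6 and 9. SIAM, 2003.
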